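# Identifying and selecting variables in nonparametric and partially linear models via learning envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Model-free variable selection is usually justified in low dimension, by exhaustive search, or under a faithfulness condition that ties the regression function to the design. We determine which variables can be selected without such a condition. With every continuous function $f$ of $q$ among $d$ covariates in the unit cube we associate nested sets $N_1\subseteq\dots\subseteq N_q$, defined by its partial maxima and minima. We prove that $N_k$ is exactly the set of variables that are identifiable, among continuous models with at most $q$ variables, under every design whose $(q+k)$-dimensional marginals have full support. If this support condition holds uniformly in $d$ and the error is independent of the covariates, then $N_k$ is recovered from $n=O(\log d)$ observations in $O(nd^k)$ operations. No design density and no error moment is needed. Even when all marginals have full support, finding a relevant variable outside $N_1$ takes order $d^2$ statistical queries of fixed tolerance in the worst case. Under stronger conditions on the design and the error, we also identify the linear, nonlinear and irrelevant variables of a partially linear model with a generic nonlinear component and $s$ linear coefficients bounded away from zero. This takes $O(s\log d)$ observations, two lasso fits and $O(nd)$ further operations. The constants depend on $f$ and can be very large.

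**Keywords and phrases:** partially linear model, variable selection, identifiability, dependent design, envelope, statistical query.

## 1. Introduction

A partially linear model combines a linear component, which can hold many covariates, with an unrestricted function of a few others. Yang, Fang, Wang and Shao [22] asked for a method that selects variables in both components, does not assume additivity, and is cheap enough for high-dimensional data. Like the methods of [16, 18], theirs estimates partial derivatives. Its guarantees concern a fixed number $d$ of covariates, have the rate $n^{-1/(16(d+3))}$, and require the linear and nonlinear covariates to be separated in advance. For additive models the separation can be automated [23].

The main obstacle is the nonparametric component. Lafferty and Wasserman [13] and Bertin and Lecué [2] allow $d$ to grow at most like $\log n$. Comminges and Dalalyan [7] showed that $O(\log d)$ observations suffice for a fixed number $q$ of relevant variables, but they search over all subsets of size $q$ and use the design density. Faster methods need further assumptions. The finite-sample theory of Xu, Chen and Lafferty [21] takes the function to be convex and the relevant covariates to be independent of the rest. Azadkia and Chatterjee [1] assume that every insufficient set is improved by a fixed amount on adding one variable, and related faithfulness conditions appear in [14, 19]. Chandrasekaran and Klivans [5] treat Boolean functions under randomly perturbed Markov random fields. The closest work is that of Joshi, Misiakiewicz and Srebro [10], who characterize the statistical query complexity of selection under a known product design.

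In this paper the design is unknown and dependent, and the criterion involves the function alone. We replace the gradient of the function by the variation of its *envelopes*, which are obtained by maximizing or minimizing over some coordinates. Unlike conditional means, envelopes do not change with the design. They define a hierarchy $N_1\subseteq\dots\subseteq N_q$ of relevant variables. For every continuous function, this hierarchy determines exactly which variables are identifiable under low-dimensional support conditions, and each level can be computed. Its first level is exactly what a linear number of statistical queries can find. The identifiability result is a nonparametric counterpart of the uniqueness condition for sparse linear models, that any $2q$ columns be linearly independent [9].

Several ingredients are borrowed. Recognizing a relevant variable by a combination of covariate and response values that cannot occur goes back to Valiant's algorithm for conjunctions [20]. Chen and Meka [6] use large responses to find relevant directions under a Gaussian design. We cancel the error law by a ratio of characteristic functions, in the manner of [12], and then extrapolate an analytic function, as studied in [8]. The query lower bound uses the orthogonality argument of [4], and the genericity argument is modelled on the isolation lemma [17].

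Section 2 presents the method and Section 3 its theory. Section 4 gives examples and Section 5 a summary. Proofs are in the Appendix.

## 2. Method

We observe $n$ independent copies $(x_i,y_i)$ of $(x,y)$, where $x\in[0,1]^d$ and
$$y=F(x)+\epsilon,\qquad F(x)=\beta^Tx+f(x_N).\tag{2.1}$$
The set $N$ has $q$ elements, $d\ge 2q$, and the support $L$ of $\beta$ is disjoint from $N$. The function $f$ is continuous. None of $N$, $\beta$, $f$, the law of $x$ (the design) or the law of $\epsilon$ is known. The case $\beta=0$ is sparse nonparametric regression.

For a continuous function $G$ and $V\subseteq\{1,\dots,d\}$, define the envelopes
$$G_V^+(x_V)=\max_{x_{V^c}}G(x),\qquad G_V^-(x_V)=\min_{x_{V^c}}G(x).$$
They are continuous, and $f_V^\pm=f^\pm_{V\cap N}$. Let $\operatorname{osc}_j(G)$ be the supremum of $|G(u)-G(u')|$ over points that differ only in coordinate $j$, and put
$$D_j(V)=\max\{\operatorname{osc}_j(f_V^+),\ \operatorname{osc}_j(f_V^-)\}.$$

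Fix $1\le k\le q$. Call $T\subseteq N$ **$k$-closed** if
$$f^+_{T\cup U}=f^+_T\quad\text{and}\quad f^-_{T\cup U}=f^-_T\qquad\text{whenever }|U|\le k.\tag{2.2}$$
In words, once $x_T$ is fixed, fixing $k$ more coordinates never shortens the range of $f$. The **$k$-core** $N_k$ is the intersection of all $k$-closed sets. The cores increase with $k$, and $N_q=N$ if $f$ depends on all its arguments. The signal strength is
$$\kappa_k(f)=\min_{T\subsetneq N_k}\ \max\{D_j(T\cup U):|U|\le k,\ j\in U\setminus T\},$$
with $\min\emptyset=\infty$. It is always positive, by Lemma 1.

To estimate envelopes, partition $[0,1]$ into intervals of equal length $h\le 1/2$, and call their products *cells*. For a cell $I$ of $[0,1]^V$, let
$$R_I(z)=\frac{E[e^{zF(x)}1\{x_V\in I\}]}{E[e^{zF(x)}]}.\tag{2.3}$$

We use three properties of this ratio. First, for large $\lambda$ and small $h$, the quantity $\pm\lambda^{-1}\log R_I(\pm\lambda)$ approximates $F_V^\pm$ on $I$ up to an additive constant. The design contributes only a term of order $1/\lambda$. Second, for small imaginary $z$, replacing $F(x)$ by $y$ does not change the ratio, because the characteristic function of an independent error cancels. Third, $R_I$ is analytic, so its values at $\pm\lambda$ can be extrapolated from these imaginary arguments.

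### 2.1. Implementation

Write $\mathrm i=\sqrt{-1}$. With the constants of Subsection 2.2, define for $u\in I$
$$\widehat R_I^\pm=\operatorname{Re}\sum_{l=1}^{n_0}c_l^\pm\,\frac{\sum_{i}e^{\mathrm i\xi_ly_i}1\{x_{iV}\in I\}}{\sum_{i}e^{\mathrm i\xi_ly_i}},\qquad \widehat F_V^\pm(u)=\pm\frac1\lambda\log\max(\widehat R_I^\pm,\zeta).\tag{2.4}$$
A ratio with zero denominator is set to zero.

**Algorithm 1.** Start from $T=\emptyset$. In each round, add to $T$ every $j\notin T$ for which some $U\ni j$ with $|U|\le k$ satisfies
$$\max\{\operatorname{osc}_j(\widehat F^+_{T\cup U}),\ \operatorname{osc}_j(\widehat F^-_{T\cup U})\}>\kappa/2.$$
Stop when nothing is added or $|T|>K$, and return $\widehat T=T$.

When $\beta\ne0$, we measure nonlinearity by $\nu_j(G)=\min_{\theta\in\mathbb R}\operatorname{osc}_j(G-\theta x_j)$. The *differenced lasso* is the lasso applied to the differences within disjoint pairs of observations.

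**Algorithm 2.** Split the sample into three equal parts, one for each step.

1. Compute a differenced lasso estimate $\widetilde\beta$.
2. Run Algorithm 1 with response $y-\widetilde\beta^Tx$, and put $\widehat N=\{j\in\widehat T:\nu_j(\widehat F^+_{\widehat T})>\kappa/2\}$. Let $\widehat f$ be $\widehat F^+_{\widehat T}$ with the coordinates in $\widehat T\setminus\widehat N$ set to zero.
3. Compute a differenced lasso estimate $\widehat\beta$ with response $y-\widehat f(x_{\widehat N})$, and put $\widehat L=\{j\notin\widehat N:|\widehat\beta_j|>\beta_{\min}/2\}$.

### 2.2. Tuning

When $\beta=0$, the inputs are any positive numbers $K,B,\sigma,\kappa,h,p$ such that:

- $q\le K$, $|f|\le B$, $P(|\epsilon|>\sigma)\le1/8$ and $\kappa\le\kappa_k(f)$;
- $f$ varies by at most $\kappa/16$ on each cell;
- every cell in at most $q+k$ coordinates has probability at least $p$.

Put $\eta=\kappa/8$, $\lambda=2\eta^{-1}\log(2/p)$ and $M=e^{2B(\lambda+2)}$. The remaining constants are
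$$\zeta=\tfrac p2e^{-\lambda B(2+\sqrt{K+k})},\qquad a=\frac1{2M^2},\qquad r=\tanh\frac{\lambda+1}a,$$
$$w_*=\frac1r\tanh\frac\lambda a,\qquad \rho=\min\Big\{\frac{1-w_*}3,\frac1{4\sigma}\Big\}.$$
Let $n_0$ be the least integer with $(1-\rho)^{n_0}\le\rho\zeta/2$. For $1\le l\le n_0$, set
$$w_l=\frac{\mathrm i\rho l}{n_0},\qquad \xi_l=a\arctan\frac{r\rho l}{n_0},\qquad c_l^\pm=\prod_{l'\ne l}\frac{\pm w_*-w_{l'}}{w_l-w_{l'}}.$$
For Algorithm 2, the inputs, the values of $\eta$ and $M$, and the lasso penalties are given in the proof of Theorem 3.4.

## 3. Asymptotic theory

The function $f$ and the error law are fixed, while $d$, $\beta$ and the design may vary.

**Assumption A1.** The function $f$ is continuous and depends on each of its arguments. The error $\epsilon$ is independent of $x$.

**Assumption A2($m$).** For every $h$ there is $\omega_m(h)>0$, not depending on $d$, such that $P(x_V\in I)\ge\omega_m(h)$ for all $|V|\le m$ and all cells $I$ of side $h$.

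**Assumption A3.** We have $E\epsilon^2<\infty$. There are $v\in(0,1]$ and numbers $\omega(h)>0$, not depending on $d$, such that for all $j$, all cells $I\subseteq[0,1]$ of side $h$, and all $u\in\mathbb R^d$,
$$P(x_j\in I\mid x_{-j})\ge\omega(h),\qquad \operatorname{Var}(u^Tx)\ge v\|u\|_2^2,\qquad Ee^{u^T(x-Ex)}\le e^{\|u\|_2^2/(2v)}.$$

Assumption A1 allows Cauchy errors. For fixed $d$, Assumption A2($m$) says only that the $m$-dimensional marginals have full support. It allows singular designs and vanishing densities, and every irrelevant covariate may be strongly correlated with the response. Assumption A3 is stronger and is used only in Theorem 3.4.

**Theorem 3.1.** *Let $f$ be as in Assumption A1.*

*(a) Suppose all $(q+k)$-dimensional marginals of $x$ have full support. If $|N'|\le q$, $g$ is continuous and $g(x_{N'})=f(x_N)$ almost surely, then $N'\supseteq N_k$.*

*(b) There are a design satisfying A2($q+k$), a set $N'$ with $|N'|=q$ and $N'\cap N=N_k$, and a continuous $g$, such that $g(x_{N'})=f(x_N)$ almost surely.*

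Under the design in (b), no amount of data can establish that a variable outside $N_k$ is relevant. The next theorem shows that all the identifiable variables can be found, at a cost whose exponent is $k$ instead of $q$.

**Theorem 3.2.** *Let $\beta=0$, assume A1 and A2($q+k$), and tune Algorithm 1 as in Subsection 2.2. There is a constant $C$, depending only on $k$ and the tuning inputs, such that*
$$P(\widehat T=N_k)\ge1-\delta\qquad\text{whenever }n\ge C\log(d/\delta),\quad 0<\delta<1.$$
*The algorithm uses at most $Cnd^k$ operations.*

The tuning inputs need not be known if $f$ is Hölder continuous and $\omega_{q+k}(h)\ge h^A$ for some $A$. In that case $K=B=\sigma=\ell$, $\kappa=1/\ell$, $h=2^{-\ell}$ and $p=2^{-\ell^2}$ are admissible for all large $\ell$. Take the largest $\ell\le n$ whose constant satisfies $C\log(d\ell)\le n$. If $\log d=o(n)$, then $\ell\to\infty$, and so $P(\widehat T=N_k)\to1$.

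When marginals of all orders have full support, all of $N$ is identifiable, but the first core still marks a computational boundary. A *statistical query* of tolerance $\tau$ is a measurable function $\varphi(x,y)\in[-1,1]$, answered by any number within $\tau$ of $E\varphi$ [11]. Queries may be adaptive and randomized.

**Theorem 3.3.** *Let $\beta=0$ and assume A1.*

*(a) Under A2($q+1$), the set $N_1$ can be found with $O(d)$ queries whose tolerance does not depend on $d$.*

*(b) Suppose $N_1\ne N$. For all large $d$ there is a family of models with the same $f$, placed on different coordinates, that satisfies A2($m$) uniformly for every $m$ and has the following property. Take any algorithm that makes $n_Q$ queries of tolerance $\tau$ and returns at most $q$ variables. For some model in the family and some valid answers, its output meets $N\setminus N_1$ with probability at most*
$$C\Big(\frac{n_Q}{\tau^2d^2}+\frac1d\Big),$$
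*where $C$ depends only on $f$.*

Thus the worst-case query cost of each relevant variable is either at most linear or at least quadratic, and the envelopes decide which. We now return to the partially linear model.

**Theorem 3.4.** *Assume A1 and A3, and suppose that*
$$\text{the $k$-core of } f(x_N)+\gamma^Tx_N\text{ is }N\text{ for every }\gamma\in\mathbb R^q.\tag{3.1}$$
*Fix $\delta,\beta_{\min}>0$. There are tuning inputs and a constant $C$, not depending on $n,d,s$ or $\beta$, with the following property. If $s\ge1$, $|L|\le s$, $|\beta_j|\ge\beta_{\min}$ on $L$, and $n\ge Cs\log d$, then Algorithm 2, with lasso penalties of order $s^{-1/2}$, satisfies*
$$P(\widehat N=N,\ \widehat L=L)\ge1-\delta.$$
*Its cost is two lasso fits and $O(nd^k)$ further operations.*

*If instead $\|\beta\|_2$ is bounded by a known constant, with no sparsity or minimum size, then Step 2 with $\widetilde\beta=0$ gives $P(\widehat N=N)\ge1-\delta$ for $n\ge C\log d$.*

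The sample size has the order usually required of the lasso in a linear model. For $k=q$, condition (3.1) says only that no variable in $N$ enters $f$ purely linearly. It holds generically with $k=1$.

**Proposition 3.5.** *(a) The functions with $N_1=N$ contain an open dense subset of $C([0,1]^q)$.*

*(b) For every continuous $f$ and Lebesgue-almost every array $(\theta_{jl})$, the function $f+\sum_{j\in N}\sum_{l=1}^{q+1}\theta_{jl}x_j^l$ satisfies (3.1) with $k=1$.*

## 4. Examples

By Lemma 1, $j\in N_k$ whenever $D_j(U)>0$ for some $|U|\le k$. Hence $N_1=N$ if $f$ is additive, or has a unique maximizer or a unique minimizer. Any box can replace the unit cube.

**Example 1.** The simulations in [22] use $2\sin(\pi x_1)+2e^{-2x_2}$ and $(3x_1-1)(3x_2-1)$. On a box, both satisfy (3.1) with $k=1$. The first is additive with non-affine components. The second, plus any linear term, equals $9(x_1-a_1)(x_2-a_2)$ plus a constant. The difference of its envelopes in $x_j$ is proportional to $|x_j-a_j|$, which is not constant.

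**Example 2.** On $[-1,1]^3$, the pure interaction $x_1x_2x_3$ has $f^+_{\{j\}}=|x_j|$, so $N_1=N$. The monotone function $x_1+x_2+x_3-x_1x_2x_3$ has $f^\pm_{\{j\}}=\pm2$ and $f^+_{\{1,2\}}=1+x_1+x_2-x_1x_2$. Hence $N_1=\emptyset$ and $N_2=N$. Under dependent designs, the function with main effects is the harder of the two.

**Example 3.** For $q\ge2$, the function $\cos^2(\pi\sum_{j\in N}x_j)$ has $N_{q-1}=\emptyset$. Identifiability therefore requires full support in dimension $2q$. Under the uniform design, $y$ is independent of any $q-1$ covariates. With Gaussian errors, the main theorem of [10] then shows that order $d^q$ queries of fixed tolerance are needed. So, for statistical queries, the exponent in Theorem 3.2 cannot be lowered in general.

**Example 4.** Let the covariates be jointly Gaussian and standardized, with the eigenvalues of all $(q+1)$-dimensional correlation submatrices bounded below. Let $f\ne0$ be continuous on $\mathbb R^q$ and vanish at infinity. This includes every nonzero function in the Gaussian reproducing kernel Hilbert space on $\mathbb R^q$. After the normal distribution function is applied to each coordinate, A2($q+1$) holds and $f$ vanishes on the boundary of the cube. Then $f^\pm_{\{j\}}(0)=0$, while $\max f>0$ or $\min f<0$. Hence $N_1=N$, and Theorem 3.2 recovers $N$ in $O(nd)$ operations.

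## 5. Summary

The envelopes of a continuous regression function determine which of its variables are identifiable under low-dimensional support conditions. Estimating them recovers exactly those variables, under any independent error. Combined with the lasso, this also specifies a high-dimensional partially linear model without additivity.

The results have three main limitations. The constants are large, so the algorithms are not proposed as practical tools; an explicit bound for Gaussian errors ends the Appendix. The query lower bound settles only the first level of the hierarchy, and we do not claim that $d^k$ is optimal for each individual function when $k\ge2$. Finally, we do not claim that (3.1) is necessary under Assumption A3.

## Appendix: Technical proofs

**Lemma 1.** *The set $N_k$ is $k$-closed. If $T\subseteq N_k$, $|U|\le k$ and $j\notin N_k$, then $D_j(T\cup U)=0$. Moreover, $\kappa_k(f)>0$.*

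*Proof of Lemma 1.* Let $T_1$ be $k$-closed, $T\subseteq T_1$ and $|U|\le k$. Maximize or minimize the identities $f^\pm_{T_1\cup U}=f^\pm_{T_1}$ over the coordinates in $T_1\setminus(T\cup U)$. This gives
$$f^\pm_{T\cup U}=f^\pm_{T\cup(U\cap T_1)}.\tag{A.1}$$
If $T_2$ is also $k$-closed and $T=T_1\cap T_2$, two applications of (A.1) give $f^\pm_{T\cup U}=f^\pm_T$. Intersections of closed sets are thus closed. Since $N$ is closed, so is $N_k$.

The second claim is (A.1) with $T_1=N_k$. Finally, a proper subset $T$ of $N_k$ is not closed. So for some $|U|\le k$, one of $f^\pm_{T\cup U}$ depends on a coordinate in $U\setminus T$. □

**Lemma 2.** *Suppose $\epsilon$ is independent of $x$, $P(|\epsilon|>\sigma)\le1/8$, and $Ee^{(\lambda+2)|F-EF|}\le M$. Put $\tau_0=\zeta/(96\max_\pm\sum_l|c_l^\pm|)$. Suppose that, for every $l$, the real and imaginary parts of the sample means of $e^{\mathrm i\xi_ly}$ and $e^{\mathrm i\xi_ly}1\{x_V\in I\}$ are within $\tau_0$ of their expectations. Then $|\widehat R_I^\pm-R_I(\pm\lambda)|\le\zeta$.*

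*Proof of Lemma 2.* Replacing $F$ by $F_0=F-EF$ leaves $R_I$ unchanged. The numerator and denominator of (2.3) are entire, because $F$ is bounded. For real $t$ with $|t|\le\lambda+1$,
$$E[|F_0|e^{tF_0}]\le M,\qquad Ee^{tF_0}\ge1/M.$$
Since $|e^{\mathrm i\xi F_0}-1|\le|\xi F_0|$, for real $\xi$ with $|\xi|\le a$ we obtain
$$|Ee^{(t+\mathrm i\xi)F_0}|\ge(1-aM^2)Ee^{tF_0}=\tfrac12Ee^{tF_0}.\tag{A.2}$$
Thus $R_I$ is holomorphic near the rectangle $|\operatorname{Re}z|\le\lambda+1$, $|\operatorname{Im}z|\le a$, and $|R_I|\le2$ on it.

The map $\phi(w)=a\operatorname{artanh}(rw)$ sends the closed unit disc into this rectangle, with $\phi(\pm w_*)=\pm\lambda$ and $\phi(w_l)=\mathrm i\xi_l$. The $c_l^\pm$ are Lagrange interpolation weights, so the residue theorem gives
$$R_I(\pm\lambda)-\sum_lc_l^\pm R_I(\mathrm i\xi_l)=\frac1{2\pi\mathrm i}\oint_{|w|=1}\frac{R_I(\phi(w))}{w\mp w_*}\prod_l\frac{\pm w_*-w_l}{w-w_l}\,dw.$$
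We have $1-w_*\ge3\rho$, and each factor of the product has modulus at most $(1-2\rho)/(1-\rho)\le1-\rho$. The right side therefore has modulus at most $2(1-\rho)^{n_0}/(3\rho)\le\zeta/3$.

Next, $0<\xi_l\le\min\{a,1/(4\sigma)\}$, so
$$|Ee^{\mathrm i\xi_l\epsilon}-1|\le\xi_l\sigma+2/8\le1/2.$$
By independence and (A.2), $|Ee^{\mathrm i\xi_ly}|\ge1/4$ and
$$R_I(\mathrm i\xi_l)=E[e^{\mathrm i\xi_ly}1\{x_V\in I\}]\big/Ee^{\mathrm i\xi_ly}.$$
Since $\sum_lc_l^\pm=1$, each complex sample mean has error at most $2\tau_0\le1/8$. Each ratio in (2.4) then has error at most $2\tau_0(1+2)/(1/8)=48\tau_0$. The total error is at most $\zeta/3+\zeta/2$. □

**Lemma 3.** *Let $\eta>0$ and $\lambda=2\eta^{-1}\log(2/p)$. Assume the conditions in the first sentence of Lemma 2, together with $|f|\le B$ and $\|\beta\|_2\le B$. Let $\mathcal V$ be a fixed family of sets of size at most $K+k$. For each $V\in\mathcal V$ and each cell $J$ of $[0,1]^{N\cup V}$, suppose that*

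*(i) $G=f+\beta_V^Tx_V$ varies by at most $\eta/2$ on $J$;*

*(ii) $P(x_{N\cup V}\in J\mid x_{L\setminus V})\ge p$ almost surely.*

*If $n\ge C\log(d/\delta)$, then with probability at least $1-\delta$,*
$$\min_{c\in\mathbb R}\|\widehat F_V^\pm-F_V^\pm-c\|_\infty\le\eta\qquad\text{for all }V\in\mathcal V\text{ and both signs}.\tag{A.3}$$
*Here $C$ depends only on $K,k,B,\sigma,\eta,h,p,M$.*

*Proof of Lemma 3.* We treat the upper sign; for the lower sign, apply the same inequalities to $-F$. Fix a cell $I$ of $[0,1]^V$ and $u\in I$, and put $\Xi=E\exp(\lambda\beta_{L\setminus V}^Tx_{L\setminus V})$.

By (i), $G\le G_V^+(u)+\eta/2$ whenever $x_V\in I$. Let $J$ be the cell containing a maximizer of $G$ subject to $x_V=u$. On $J$ we have $x_V\in I$ and $G\ge G_V^+(u)-\eta/2$. Conditioning on $x_{L\setminus V}$ and using (ii) gives
$$p\,\Xi\,e^{\lambda(G_V^+(u)-\eta/2)}\le E[e^{\lambda F}1\{x_V\in I\}]\le\Xi\,e^{\lambda(G_V^+(u)+\eta/2)}.\tag{A.4}$$
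The same conditioning gives $R_I(\lambda)\ge pe^{-\lambda(\max G-\min G)}\ge2\zeta$.

Whenever the conclusion of Lemma 2 holds, $\widehat R_I^+$ is therefore at least $\zeta$ and within a factor $2$ of $R_I(\lambda)$. By (A.4), $\widehat F_V^+$ then differs from $G_V^++\lambda^{-1}\log(\Xi/Ee^{\lambda F})$ by at most
$$\eta/2+\lambda^{-1}\log(2/p)=\eta.$$
Also, $F_V^+-G_V^+$ is constant.

By Hoeffding's inequality, each real sample mean in Lemma 2 misses its expectation by more than $\tau_0$ with probability at most $2e^{-n\tau_0^2/2}$. There are at most $4n_0\{(d+1)/h\}^{K+k}$ such means, and a union bound completes the proof. □

**Lemma 4.** *Assume A3, with $\epsilon$ independent of $x$. Suppose the response is $\theta^Tx+e(x)+\epsilon$, where $\theta$ has at most $s$ nonzero entries and $\sup e-\inf e\le t$. Let $\widehat\theta$ minimize half the mean squared differenced residual plus $\mu\|\cdot\|_1$, with $\mu=t/\sqrt s>0$. If $n\ge Cs\log d$, then $\|\widehat\theta-\theta\|_2\le12t/v$ with probability at least $1-\delta$. Here $C$ depends only on $t,v,\delta$ and $E\epsilon^2$.*

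*Proof of Lemma 4.* The argument follows the usual lasso analysis [3]. Let $X$ and $\bar\epsilon$ contain the $n'=\lfloor n/2\rfloor$ differenced covariates and errors, and write $\|\cdot\|_{n'}$ for the root mean square. The rows of $X$ are centered, have entries in $[-1,1]$, and have covariance $\Sigma$ with smallest eigenvalue at least $2v$.

Apply Markov's inequality to $\|\bar\epsilon\|_{n'}^2$, and then Hoeffding's inequality conditionally on $\bar\epsilon$. For large $C$, this gives $\|X^T\bar\epsilon/n'\|_\infty\le\mu/2$ with probability at least $1-\delta/2$.

We use the following matrix deviation inequality [15]. If $A$ has $n'$ independent isotropic rows of sub-Gaussian norm at most $K_0$, and $\mathcal T$ is bounded, then
$$E\sup_{u\in\mathcal T}\big|\|Au\|_2-\sqrt{n'}\|u\|_2\big|\le C_0K_0^2\,E\sup_{u\in\mathcal T}|Z^Tu|,$$
where $Z$ is standard Gaussian and $C_0$ is absolute. Take $A=X\Sigma^{-1/2}$, for which $K_0=O(1/v)$, and
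$$\mathcal T=\Sigma^{1/2}\{u:\|u\|_2=1,\ \|u\|_1\le6\sqrt s\}.$$
The last expectation is at most $6\sqrt{2s\log(2d)}$. So for large $C$, with probability at least $1-\delta/2$,
$$\|Xu\|_{n'}^2\ge v\|u\|_2^2\qquad\text{whenever }\|u\|_1\le6\sqrt s\|u\|_2.\tag{A.5}$$

Put $\Delta=\widehat\theta-\theta$ and let $S$ be the support of $\theta$. Optimality of $\widehat\theta$ gives
$$\tfrac12\|X\Delta\|_{n'}^2\le t\|X\Delta\|_{n'}+\tfrac\mu2\|\Delta\|_1+\mu(\|\Delta_S\|_1-\|\Delta_{S^c}\|_1).$$
It follows that
$$\tfrac14\|X\Delta\|_{n'}^2+\tfrac\mu2\|\Delta\|_1\le t^2+2t\|\Delta\|_2.$$
If $\|\Delta\|_2<t$, we are done. Otherwise the right side is at most $3t\|\Delta\|_2$. Then (A.5) applies to $\Delta$ and gives $\|\Delta\|_2\le12t/v$. □

*Proof of Theorem 3.1.* (a) Let $\mathcal K$ be the support of $x$. It is compact, so its projection on any $q+k$ or fewer coordinates is the whole cube. By continuity, $f(x_N)=g(x_{N'})$ everywhere on $\mathcal K$.

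We show that $T=N\cap N'$ is $k$-closed. Let $U\subseteq N\setminus T$ with $|U|\le k$, so that $U\cap N'=\emptyset$, and fix values $u_T,u_U$. Choose $x\in\mathcal K$ with $x_T=u_T$ and $f(x_N)=f_T^+(u_T)$. Then choose $x'\in\mathcal K$ with $x'_{N'}=x_{N'}$ and $x'_U=u_U$. We get
$$f^+_{T\cup U}(u_T,u_U)\ge f(x'_N)=g(x_{N'})=f_T^+(u_T).$$
The reverse inequality always holds, and the lower envelopes are treated in the same way. Hence $N_k\subseteq T\subseteq N'$.

(b) If $N_k=N$, take $g=f$ and the uniform design. Otherwise put $T=N_k$, and form $N'$ by adding to $T$ any $q-|T|$ indices outside $N$. Define
$$\vartheta=\cos^2\Big(\pi\sum_{j\in N'}x_j\Big),\qquad g(x_{N'})=\vartheta f_T^+(x_T)+(1-\vartheta)f_T^-(x_T),$$
and let $\mathcal K=\{x\in[0,1]^{N\cup N'}:g(x_{N'})=f(x_N)\}$. We claim that any prescribed values on a set $V\subseteq N\cup N'$ with $|V|\le q+k$ extend to a point of $\mathcal K$.

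Suppose first that some $j\in N'$ lies outside $V$. Fix the other free coordinates arbitrarily and let $x_j$ run over $[0,1]$. At some point $\vartheta=1$, and there $g\ge f$. At another point $\vartheta=0$, and there $g\le f$. The intermediate value theorem gives a point of $\mathcal K$.

Suppose instead that $N'\subseteq V$. Then $U=V\setminus N'$ has at most $k$ elements. By Lemma 1, the prescribed value of $g$ lies in
$$[f_T^-,f_T^+]=[f^-_{T\cup U},f^+_{T\cup U}].$$
By connectedness, this interval is the range of $f$ over its free coordinates. This proves the claim.

Give $x_{N\cup N'}$ any law with support $\mathcal K$, and let the other coordinates be independent and uniform. This design satisfies A2($q+k$). □

*Proof of Theorem 3.2.* Apply Lemma 3 to $\mathcal V=\{V:|V\setminus N|\le k\}$. On the event (A.3), each oscillation computed from a set in $\mathcal V$ has error at most $2\eta=\kappa/4$.

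Suppose a round starts with $T\subseteq N_k$. By Lemma 1, every $j\notin N_k$ has estimated oscillations at most $\kappa/4$ and is not added. If $T\ne N_k$, some $j\notin T$ has an estimated oscillation at least $3\kappa/4$ and is added. By induction the algorithm stops at $N_k$.

There are at most $K+1$ rounds. Each examines $O(d^k)$ sets, and each set needs one pass through the data and a bounded amount of further work. □

*Proof of Theorem 3.3.* (a) In Algorithm 1 with $k=1$, replace each real sample mean in Lemma 2 by a query of tolerance $\tau_0$. The preceding proof applies, and there are $O(d)$ queries.

(b) Put $T=N_1$ and label the remaining arguments of $f$ by $1,\dots,q'$. We have $q'\ge2$, since otherwise (2.2) would make $f$ independent of one argument.

Let $(u_l,u_l')_{l\ge1}$ be dense in $[0,1]^T\times[0,1]^{q'}$, and put $t_l=f(u_l,u_l')$. Since $T$ is $1$-closed, the level set $\{u':f(u_l,u')=t_l\}$ projects onto $[0,1]$ in every coordinate. Choose a subset $\mathcal S_l$ of this level set that contains $u'_l$ and whose projection on each coordinate contains $0,1/l,\dots,1$. We can take $|\mathcal S_l|\le1+q'(l+1)$. Let $\mu_l$ be uniform on $\mathcal S_l$, with marginals $\mu_{lj}$.

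For large $d$, choose a prime $b\in[d/(2q),d/q]$ with $b\ge q'$. Form $q'$ disjoint groups of $b$ covariates outside $T$, each indexed by $\mathbb Z/b\mathbb Z$. Define a law $Q$ of $(l,x,y)$ as follows:

- draw $l$ with probability $2^{-l}$;
- set $x_T=u_l$ and $y=t_l+\epsilon$;
- given $l$, draw all grouped covariates independently, those in group $j$ from $\mu_{lj}$;
- let the remaining covariates be independent and uniform.

For $(\alpha,\alpha')\in(\mathbb Z/b\mathbb Z)^2$, let $S$ consist of the covariate numbered $\alpha+j\alpha'$ in each group $j$. There are $b^2$ such sets. Two of them share at most one covariate, and each grouped covariate lies in $b$ of them. Define $P_S$ like $Q$, except that $x_S$ has joint law $\mu_l$ given $l$. Under $P_S$, model (2.1) holds with $N=T\cup S$ and $N_1=T$.

These designs satisfy A2($m$) uniformly. Indeed, each of the finitely many cells of side $h$ in $[0,1]^q$ contains a point $(u_l,u'_l)$ with $l\ge2/h$. The probability that $x_{T\cup S}$ lies in this cell and that $m$ other coordinates lie in prescribed intervals is at least
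$$2^{-l}|\mathcal S_l|^{-1}\min(h,|\mathcal S_l|^{-1})^m.$$

The likelihood ratio $\Lambda_S=dP_S/dQ$ equals $\mu_l(x_S)$ divided by the product of its marginals. It is at most $|\mathcal S_l|^{q'}$, so
$$E_Q\Lambda_S^2=E_{P_S}\Lambda_S\le\chi:=\sum_l2^{-l}|\mathcal S_l|^{q'}<\infty.$$
Under $Q$, the conditional mean of $\Lambda_S$ given $l$ and any one covariate is $1$. For $S\ne S'$, the ratios $\Lambda_S$ and $\Lambda_{S'}$ are independent given $l$ and $x_{S\cap S'}$. The functions $\Lambda_S-1$ are therefore orthogonal in $L^2(Q)$. By Bessel's inequality, every query satisfies
$$\sum_S(E_{P_S}\varphi-E_Q\varphi)^2\le\chi.$$

Answer each query by $E_Q\varphi$ if this is valid, and by the true expectation otherwise. Fix the algorithm's internal randomness and consider its run on the answers $E_Q\varphi$. For all but at most $n_Q\chi/\tau^2$ sets $S$, this is also its run under $P_S$. The output of this run meets at most $qb$ sets $S$. Averaged over $S$ and the internal randomness, the success probability is thus at most $n_Q\chi/(\tau^2b^2)+q/b$. □

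*Proof of Theorem 3.4.* Let $|f|\le B_0$. Apply Lemma 4 to Step 1 with $t=2B_0$. With probability at least $1-\delta/3$, the vector $\gamma=\beta-\widetilde\beta$ satisfies $\|\gamma\|_2\le B_1:=24B_0/v$. Condition on such a $\widetilde\beta$. The response in Step 2 follows (2.1), with nonlinear component $f^\gamma=f+\gamma_N^Tx_N$ and linear coefficients $\gamma_{N^c}$.

By (3.1), $\kappa_k(f^\gamma)$ is a minimum over all $T\subsetneq N$, so it is positive and continuous in $\gamma_N$. Also $\nu_j(f^\gamma)=\nu_j(f)>0$ for $j\in N$. Otherwise some $f-\theta x_j$ would not depend on $x_j$, contradicting (3.1). By compactness, there is $\kappa>0$ below all these quantities for $\|\gamma_N\|_2\le B_1$. Set
$$B=B_0+\sqrt qB_1,\qquad K=q+\lceil16B_1^2/\kappa^2\rceil,\qquad \eta=\min(\kappa/8,\ v\beta_{\min}/50).$$
Choose $h$ so that $f$ varies by at most $\eta/4$ on cells and $B_1h\sqrt{q+K+k}\le\eta/4$. Put $p=\omega(h)^{q+K+k}$, $\lambda=2\eta^{-1}\log(2/p)$, and
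$$M=2\exp\{2B(\lambda+2)+(\lambda+2)^2B^2/(2v)\}.$$

Assumption A3 gives the moment bound in Lemma 2. By successive conditioning, it also gives condition (ii) of Lemma 3. Hence, with probability at least $1-\delta/3$, (A.3) holds in the residual model for all $|V|\le K+k$.

Up to constants, the envelopes in this model are $(f^\gamma)^\pm_{V\cap N}+\gamma_{V\setminus N}^Tx_{V\setminus N}$. A variable $j\notin N$ is therefore added only if $|\gamma_j|>\kappa/4$, and $|T|$ never exceeds $K$. While $T\cap N\ne N$, some variable of $N\setminus T$ is added, as in the proof of Theorem 3.2. Thus $N\subseteq\widehat T$.

It follows that $\widehat F^+_{\widehat T}$ is within $\eta$ of $f^\gamma+\gamma^T_{\widehat T\setminus N}x_{\widehat T\setminus N}$ plus a constant. So $\nu_j(\widehat F^+_{\widehat T})$ is at least $3\kappa/4$ on $N$ and at most $\kappa/4$ on $\widehat T\setminus N$. Hence $\widehat N=N$, and $f^\gamma-\widehat f$ varies by at most $2\eta$.

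Now condition on Step 2 as well. The response in Step 3 is
$$\beta^Tx-\gamma_N^Tx_N+(f^\gamma-\widehat f)(x_N)+\epsilon.$$
Its coefficient vector has at most $s+q$ nonzero entries and agrees with $\beta$ outside $N$. Apply Lemma 4 with sparsity $s+q$ and $t=2\eta$. With probability at least $1-\delta/3$, the estimation error is at most $24\eta/v<\beta_{\min}/2$, and so $\widehat L=L$.

For the last assertion, take $\gamma=\beta$ and let $B_1$ be the known bound on $\|\beta\|_2$. Only Lemma 3 is then needed. □

*Proof of Proposition 3.5.* We start with (b). Fix $j$ and all coefficients $\theta_{j'l}$ with $j'\ne j$. After adding $\gamma^Tx_N$, the upper envelope in $x_j$ is
$$\sum_{l=1}^{q+1}\theta_{jl}u^l+H(u,\gamma),$$
where $H$ does not involve $(\theta_{jl})_l$ and is Lipschitz in $\gamma$. Choose distinct $u_1,\dots,u_{q+1}\in(0,1]$. If the envelope is constant, then
$$\Big(\sum_l\theta_{jl}u_i^l\Big)_{i\le q+1}=\big(H(0,\gamma)-H(u_i,\gamma)\big)_{i\le q+1}.$$
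As $\gamma$ varies, the right side traces a Lipschitz image of $\mathbb R^q$, which is null in $\mathbb R^{q+1}$. The left side is an invertible linear function of $(\theta_{jl})_l$.

The exceptional arrays form a projection of a closed set, which is $\sigma$-compact and hence measurable. By Fubini's theorem it is null. So for almost every array, $D_j(\{j\})>0$ for all $j$ and $\gamma$, and Lemma 1 gives (3.1).

For (a), the condition $\min_jD_j(\{j\})>0$ is open in the uniform norm. The argument above shows that it is dense, and it implies $N_1=N$. □

*A remark on the constant in Theorem 3.2.* Suppose $\epsilon\sim\mathcal N(0,\sigma_0^2)$ with $\sigma_0$ known, and take $\kappa\le B$. Put $m=\lceil10\lambda B\rceil$, where $\lambda=16\kappa^{-1}\log(2/p)$. With a different estimator in place of (2.4), it suffices that
$$n\ge C\big(2+3\sigma_0\sqrt m/B\big)^{2m}\log(d/\delta),\tag{A.6}$$
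where $C$ is absolute.

By (A.4), it is enough to estimate each $E[e^{\pm\lambda f}1\{x_V\in I\}]$ within a factor $2$. These expectations are at least $pe^{-\lambda B}\ge2e^{-2\lambda B}$. Let $Z$ be an independent standard normal variable, and define the polynomials
$$H_\pm(y)=E_Z\sum_{l=0}^m\frac{\{\pm\lambda(y+\mathrm i\sigma_0Z)\}^l}{l!}.$$
Since $\epsilon+\mathrm i\sigma_0Z$ is rotation invariant, $E(H_\pm\mid x)=\sum_{l\le m}(\pm\lambda f)^l/l!$. This differs from $e^{\pm\lambda f}$ by at most $\sum_{l>m}(e/10)^l\le e^{-2\lambda B}/2$. Also $E|\epsilon+\mathrm i\sigma_0Z|^{2l}=(2\sigma_0^2)^l\,l!$, so Minkowski's inequality gives
$$\|H_\pm\|_{L^2}\le e^{\lambda B}(1+\sigma_0\sqrt{2m}/B)^m.$$

Estimate $E[H_\pm1\{x_V\in I\}]$ by a median of block means, with blocks of size $\lceil16e^{6\lambda B}(1+\sigma_0\sqrt{2m}/B)^{2m}\rceil$. By Chebyshev's inequality, each block mean is accurate to $e^{-2\lambda B}/2$ with probability at least $3/4$. Since $p\le h^{q+k}\le2^{-(q+k)}$, the logarithm of the number of expectations is $O(m\log d)$. By Hoeffding's inequality, $O(m\log(d/\delta))$ blocks make all the medians accurate with probability at least $1-\delta$. This proves (A.6).

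If $B/\kappa$ and $\sigma_0/B$ are bounded and $\log(1/p)=O(q\log q)$, the bound is $\exp\{O(q\log^2q)\}\log(d/\delta)$. For comparison, exponential dependence on $q$ is necessary over the smoothness classes of [7], whatever the computing time. □
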